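\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vthr}{V_{\mathrm{thr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Exact Optimality of Priority Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szegedy showed that priority sampling has optimal total variance if it is granted one extra sample. We prove that it is optimal with no extra sample, on every input and for every symmetric convex loss, among all methods that randomize one item at a time. These include bottom-$k$ sampling with arbitrary rank distributions. We deduce an explicit variance bound that is strictly smaller than Szegedy's on every input, and we extend the $W^2/(k-1)$ bound to a sharp bound for every convex function of the estimated total.
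\end{abstract}

\section{Background}
Consider $n$ items with positive weights $w_1,\ldots,w_n$ and total weight $W$. We want to keep only $k<n$ of them and still be able to estimate the weight of any subset named later. A sampling method for this task outputs a random vector $X\in[0,\infty)^n$ with $\E[X]=w$, and answers a query $\mathcal{I}$ with $\sum_{i\in\mathcal{I}}X_i$. We say that $X$ has \emph{size $k$} if it almost surely has at most $k$ non-zero entries. The usual measure of its quality is the \emph{total variance} $\sum_i\Var[X_i]$.

\subsection{Threshold Sampling}
Give item $i$ the \emph{priority} $q_i=w_i/u_i$, where the seeds $u_1,\ldots,u_n$ are independent and uniform on $(0,1)$. Threshold sampling fixes a number $t$, keeps the items with $q_i>t$, and assigns each of them the value $\max(w_i,t)$. For an expected sample size of $m<n$, one takes the unique $t$ with $\sum_i\min(1,w_i/t)=m$. The total variance is then
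\[
\Vthr(m)=\sum_{i:\,w_i<t}w_i(t-w_i)\le \frac{W^2}{m}.
\]
No unbiased method with $m$ non-zero entries in expectation has smaller total variance \cite{DLT07}.

\subsection{Priority Sampling}
Priority sampling \cite{Ohlsson98,DLT07} fixes the sample size and lets the threshold vary. Let $T$ be the $(k+1)^\text{st}$ largest priority, let $\mathcal{S}=\{i:q_i>T\}$, and put
\begin{equation}\label{eq:priority}
\hat w_i=\max(w_i,T)\cdot\one[i\in\mathcal{S}],\qquad \hat W=\sum_{i=1}^n\hat w_i .
\end{equation}
Write $T_i$ for the $k^\text{th}$ largest priority among the items other than $i$. Item $i$ is sampled exactly when $q_i>T_i$, in which case $T=T_i$. The following properties are standard.

\begin{fact}[\cite{DLT07}]\label{fact:basic}
For all $i$, $\E[\hat w_i]=w_i$ and $\E[\hat w_i^2]=w_i\E[\max(w_i,T_i)]$. If $k\ge2$, the $\hat w_i$ are pairwise uncorrelated, so $\Var[\hat W]$ equals the total variance.
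\end{fact}

Alon, Duffield, Lund, and Thorup bounded this variance by $O(W^2/k)$ \cite{ADLT05}. The strongest bound that we know of is Szegedy's.

\begin{theorem}[\cite{Szegedy06}]\label{thm:szegedy}
For $2\le k<n$, $\Var[\hat W]\le\Vthr(k-1)\le\frac{W^2}{k-1}$.
\end{theorem}

Daliri, Freire, Musco, Santos, and Zhang \cite{DFMSZ23} found a short proof that $\Var[\hat W]\le W^2/(k-1)$. Their argument does not reach the comparison with $\Vthr(k-1)$.

\subsection{Our Results}
Theorem~\ref{thm:szegedy} concerns only variance, and it gives priority sampling one more item than its competitors. We remove both restrictions for a broad class of competitors. Call $X\in[0,\infty)^n$ an \emph{itemwise estimate} of $w\in[0,\infty)^n$ if it can be produced by repeated use of the following rules.
\begin{enumerate}
\item \emph{One step.} If $X$ agrees with $w$ outside a single coordinate $i$ and $\E[X_i]=w_i$, then $X$ is an itemwise estimate of $w$.
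\item \emph{Adaptive composition.} Suppose $Y$ is an itemwise estimate of $w$ and, conditioned on some history that determines $Y$, $X$ is an itemwise estimate of $Y$. Then $X$ is an itemwise estimate of $w$.
\item \emph{Limits.} If $X^1,X^2,\ldots$ are itemwise estimates of $w$ and $\E\|X^m-X\|_1\to0$, then so is $X$.
\end{enumerate}
All three rules preserve unbiasedness. The choices made along the way may depend on the whole vector $w$ and on every earlier outcome. The main examples are bottom-$k$ (or order) samples \cite{Rosen97} with the rank conditioning estimator of Cohen and Kaplan \cite{CK08}, as we verify in Appendix~\ref{app:bottomk}.

\begin{fact}\label{fact:bottomk}
Let $J$ be a set of more than $\ell\ge1$ items. Give them independent ranks $r_i$ whose distribution functions $F_i$ are continuous, with $F_i(0)=0$ and $F_i(r)>0$ for $r>0$. Let $\tau$ be the $(\ell+1)^\text{st}$ smallest rank. Set $X_i=\one[r_i<\tau]\cdot w_i/F_i(\tau)$ for $i\in J$ and $X_i=w_i$ for $i\notin J$. Then $X$ is an itemwise estimate of $w$.
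\end{fact}

Taking $F_i(r)=\min(1,w_ir)$ gives priority sampling, and $F_i(r)=1-e^{-w_ir}$ gives weighted sampling without replacement (PPSWOR). By composition, the class also contains the stratified and multi-stage versions of these methods, with any allocation of the budget. Our main theorem says that priority sampling is the best member of the class. A function is \emph{symmetric} if it is invariant under permutations of its arguments, and expectations of convex functions may equal $+\infty$.

\begin{theorem}\label{thm:opt}
Let $1\le k<n$, and let $X$ be any itemwise estimate of $w$ of size $k$. For every symmetric convex function $\Phi:\R^n\to\R$,
\[
\E[\Phi(\hat w)]\le\E[\Phi(X)].
\]
In particular, priority sampling minimizes the total variance, and it minimizes $\E[\phi(\sum_iX_i)]$ for all convex $\phi$ at once.
\end{theorem}

Cohen and Kaplan \cite{CK08} recommend priority ranks over other rank distributions on the strength of Theorem~\ref{thm:szegedy}, which justifies that choice for variance and up to one sample. Theorem~\ref{thm:opt} makes the comparison exact. It also leads to a strict improvement of Szegedy's inequality.

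\begin{theorem}\label{thm:var}
Let $w_1\ge\cdots\ge w_n>0$ and $2\le k<n$. Let $t$ solve $\sum_i\min(1,w_i/t)=k-1$, and let $h$ be the number of weights that are at least $t$, so that $h\le k-2$. Then
\[
\Var[\hat W]\le\Vthr(k-1)-\frac{1}{k-1-h}\sum_{i>h}\theta_iw_i^2,
\qquad\text{where}\quad
\theta_i=\begin{cases}1&\text{if }w_i\le w_k,\\ 1-w_i/t&\text{otherwise.}\end{cases}
\]
\end{theorem}

The subtracted term is always positive, and the bound is an equality for equal weights. Since $\Var[\hat W]\ge\Vthr(k)$, any gain over Theorem~\ref{thm:szegedy} is worth at most one sample. Appendix~\ref{app:compare} shows that ours is nearly the largest possible when $h=0$.

Our last theorem identifies the worst input for every convex loss. Recall that $w$ \emph{majorizes} $w'$ if the two vectors have the same sum and, for each $j$, the $j$ largest entries of $w$ sum to at least as much as those of $w'$.

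\begin{theorem}\label{thm:worst}
Let $1\le k<n$ and let $\phi:\R\to\R$ be convex. If $w$ majorizes $w'$, then their estimated totals satisfy $\E[\phi(\hat W)]\le\E[\phi(\hat W')]$. Consequently,
\[
\E\big[\phi(\hat W)\big]\le\E\left[\phi\left(\frac{kW}{nB}\right)\right]\le\E\left[\phi\left(\frac{kW}{G}\right)\right],
\]
where $B$ is the $(k+1)^\text{st}$ smallest of $n$ independent uniform variables on $(0,1)$, and $G$ is a sum of $k+1$ independent exponential variables of mean $1$. The first inequality is an equality for equal weights.
\end{theorem}

For $\phi(x)=(x-W)^2$, the rightmost term is $W^2/(k-1)$, so the theorem of \cite{DFMSZ23} is the quadratic case. Tail bounds for priority sampling were proved in \cite{Thorup13}, and a gamma variable has been used to bound the PPSWOR threshold \cite{Cohen15}. We are not aware of an earlier sharp bound for general convex losses.

\section{Main Analysis}\label{sec:main}
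We study the expected loss of priority sampling as a function of the input,
\[
U(w)=\E[\Phi(\hat w)].
\]
Zero weights are now allowed in \eqref{eq:priority}. If at most $k$ weights are non-zero, then $T=0$ and $\hat w=w$, so $U(w)=\Phi(w)$. The key step is a formula for the gradient of $U$.

\subsection{Differentiating in the Weights}
Let $w_{(1)}\ge\cdots\ge w_{(n)}$ be the sorted weights, and for $s\ge0$ define
\[
z(s)=\big(\max(w_{(1)},s),\ldots,\max(w_{(k)},s),0,\ldots,0\big)\in\R^n .
\]
Every item with $w_j>T$ is sampled and keeps its weight, while all other sampled items receive the value $T$. Hence, almost surely,
\begin{equation}\label{eq:shape}
\hat w\text{ is a rearrangement of }z(T).
\end{equation}
Let $\hat w^{(i)}$ be the output of \eqref{eq:priority} when $q_i$ is replaced by $+\infty$. Its threshold is $T_i$, so for the same reason it is a rearrangement of $z(T_i)$. Its $i^\text{th}$ entry is $\max(w_i,T_i)$, and its other entries do not depend on $w_i$. Finally, let
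\[
N_i(s)=|\{j\ne i:q_j>s\}|,\qquad H_i(s)=|\{j\ne i:w_j>s\}|.
\]

\begin{claim}\label{clm:density}
Suppose all weights are positive and $1\le \ell<n$. The $\ell^\text{th}$ largest priority among the items other than $i$ has density
$\frac{\ell-H_i(s)}{s}\cdot\Pr[N_i(s)=\ell]$ for $s>0$.
\end{claim}
\begin{proof}
Take $s$ different from all weights. The density of $q_j$ at $s$ is $0$ if $w_j>s$, and is $w_j/s^2=\Pr[q_j>s]/s$ if $w_j<s$. A priority $q_j=s$ is the $\ell^\text{th}$ largest when exactly $\ell-1$ items outside $\{i,j\}$ have priority above $s$. By independence, the density we want is therefore
\[
\frac1s\sum_{j\ne i:\,w_j<s}\Pr[q_j>s\text{ and }N_i(s)=\ell].
\]
The $H_i(s)$ items with $w_j>s$ always count toward $N_i(s)$. So when $N_i(s)=\ell$, exactly $\ell-H_i(s)$ indices in this sum have $q_j>s$.
\end{proof}

\begin{claim}\label{clm:gradient}
Let $\Phi$ be symmetric and continuously differentiable, with bounded gradient. Then $U$ is Lipschitz on $[0,\infty)^n$ and continuously differentiable on $(0,\infty)^n$, where
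\[
\partial_iU(w)=\E\big[\partial_i\Phi(\hat w^{(i)})\big].
\]
\end{claim}
\begin{proof}
By \eqref{eq:shape}, $U(w)=\E[\Phi(z(T))]$. For fixed seeds, $z(T)$ is a Lipschitz function of $w$. Its sum is non-decreasing in each weight and has expectation $W$. Since $\Phi$ grows at most linearly, dominated convergence shows that $U$ is continuous on $[0,\infty)^n$.

Now let all weights be positive, and put $\gamma(s)=\partial_k\Phi(z(s))$. By symmetry, $\partial_j\Phi(y)=\gamma(s)$ whenever $y$ is a rearrangement of $z(s)$ with $y_j=s>0$. Almost surely, the priorities differ from each other and from all the weights. Fix such seeds and change $w_i$ slightly. The set $\mathcal{S}$ stays the same, and there are three cases.
\begin{itemize}
\item If $T_i<w_i$, then $\hat w=\hat w^{(i)}$. Only its $i^\text{th}$ entry moves, at rate $1$.
\item If $q_i=T$, then the threshold moves at rate $1/u_i=T/w_i$. So do the $k-H_i(T)$ entries of $\hat w$ that equal $T$, and no others.
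\item Otherwise, either $q_i<T$, or $i\in\mathcal{S}$ and $\hat w_i=T_i$. Nothing moves.
\end{itemize}
Thus
\begin{equation}\label{eq:pathwise}
\frac{\partial}{\partial w_i}\Phi(z(T))=\partial_i\Phi(\hat w^{(i)})\,\one[T_i<w_i]+\big(k-H_i(T)\big)\frac{T}{w_i}\,\gamma(T)\,\one[q_i=T].
\end{equation}
Given $q_i=s$, we have $q_i=T$ exactly when $N_i(s)=k$. So the last term has expectation
\begin{align*}
\int_{w_i}^\infty\big(k-H_i(s)\big)\frac{s}{w_i}\,\gamma(s)\Pr[N_i(s)=k]\,\frac{w_i}{s^2}\,ds
&=\E\big[\gamma(T_i)\,\one[T_i>w_i]\big]\\
&=\E\big[\partial_i\Phi(\hat w^{(i)})\,\one[T_i>w_i]\big].
\end{align*}
The first equality is Claim~\ref{clm:density} with $\ell=k$. The second holds because $\hat w^{(i)}_i=T_i$ when $T_i>w_i$. Adding the first term, we find that \eqref{eq:pathwise} has expectation $\E[\partial_i\Phi(\hat w^{(i)})]$.

It remains to exchange derivative and expectation. The right side of \eqref{eq:pathwise} is at most a constant times $1+kT/w_i$ in absolute value, and $\E[kT]\le\E[\hat W]=W$. So we may integrate \eqref{eq:pathwise} over $w_i\in[a,b]\subset(0,\infty)$ and apply Fubini's theorem. This expresses the increment of $U$ as $\int_a^b\E[\partial_i\Phi(\hat w^{(i)})]\,dw_i$. The integrand is bounded. It is also continuous on $(0,\infty)^n$, because at any given $w$ the vector $\hat w^{(i)}$ is continuous for almost all seeds. This proves the formula. Hence $U$ is Lipschitz on the open orthant and, by continuity, on the closed one.
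\end{proof}

\subsection{Optimality}
Call a function on $[0,\infty)^n$ \emph{separately convex} if it is convex in each variable when the others are held fixed. Such functions are the classical tool for martingales that move one coordinate at a time \cite{Burkholder84,AH86}, and the next claim is the usual link between the two.

\begin{claim}\label{clm:jensen}
If $f$ is Lipschitz and separately convex, and $X$ is an itemwise estimate of $w$, then $\E[f(X)]\ge f(w)$.
\end{claim}
\begin{proof}
For the first rule this is Jensen's inequality. The second rule preserves the property, since conditioning on the history gives $\E[f(X)]\ge\E[f(Y)]\ge f(w)$. The third preserves it because $f$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
First suppose that $\Phi$ is continuously differentiable with bounded gradient. Increasing $w_i$ affects $\hat w^{(i)}$ only through its $i^\text{th}$ entry $\max(w_i,T_i)$, which does not decrease. As $\Phi$ is convex, $\partial_i\Phi(\hat w^{(i)})$ does not decrease either. By Claim~\ref{clm:gradient}, $U$ is therefore separately convex on $(0,\infty)^n$, and by continuity on $[0,\infty)^n$. Since $X$ has size $k$, we have $U(X)=\Phi(X)$, and Claim~\ref{clm:jensen} gives
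\[
\E[\Phi(\hat w)]=U(w)\le\E[U(X)]=\E[\Phi(X)].
\]

For general $\Phi$, let $\Phi_L(x)=\inf_y\{\Phi(y)+L\|x-y\|_2\}$. For large $L$, this function is finite, symmetric, convex, and Lipschitz. Convolving it with a narrow spherical Gaussian keeps these properties, makes it smooth, and changes it by an arbitrarily small amount in the supremum norm. So the inequality holds for $\Phi_L$. As $L\to\infty$, $\Phi_L$ increases to $\Phi$, and monotone convergence completes the proof.
\end{proof}

\subsection{The Variance Bound}
We first treat the case $h=0$ of Theorem~\ref{thm:var}. In the next three claims, therefore, $t=W/(k-1)$ and $0<w_i<t$ for all $i$. Let $R$ be the $k^\text{th}$ largest of all the priorities, and let $R_i$ be the $(k-1)^\text{st}$ largest among the items other than $i$. The first claim adapts an idea of \cite{DFMSZ23}: bound a function of the threshold by an estimate of the total, whose mean is known.

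\begin{claim}\label{clm:R}
$\sum_iw_i\E[\max(w_i,R)]\le tW$.
\end{claim}
\begin{proof}
Write $x_+=\max(x,0)$. Using $W=(k-1)t$ and $w_i<t$,
\[
\sum_iw_i\max(w_i,R)=WR+\sum_iw_i(w_i-R)_+\le t\Big((k-1)R+\sum_i(w_i-R)_+\Big).
\]
The expression in parentheses is the total estimated by priority sampling with $k-1$ samples. Its expectation is $W$.
\end{proof}

\begin{claim}\label{clm:gain}
$\E[\max(w_i,T_i)]\le\E[\max(w_i,R)]-\frac{w_i}{k-1}\Pr[R_i>w_i]$.
\end{claim}
\begin{proof}
We always have $R\ge T_i$. For $s>w_i$, the event $T_i\le s<R$ occurs exactly when $q_i>s$ and $N_i(s)=k-1$. Hence
\[
\E[\max(w_i,R)]-\E[\max(w_i,T_i)]=\int_{w_i}^\infty\frac{w_i}{s}\Pr[N_i(s)=k-1]\,ds.
\]
By Claim~\ref{clm:density} with $\ell=k-1$, the integrand is at least $\frac{w_i}{k-1}$ times the density of $R_i$.
\end{proof}

\begin{claim}\label{clm:theta}
$\Pr[R_i>w_i]\ge\theta_i$.
\end{claim}
\begin{proof}
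Let $g$ be the number of items $j\ne i$ with $w_j\ge w_i$. All of them have priority above $w_i$. If $g\ge k-1$, the probability is $1$, and this covers the case $w_i\le w_k$.

Otherwise, put $\ell=k-1-g\ge1$. Let $M=\sum_jI_j$, where $j$ ranges over the items with $w_j<w_i$ and $I_j=\one[q_j>w_i]$. Then $R_i\le w_i$ exactly when $M<\ell$. Since all weights are below $t$,
\[
\lambda:=\E[M]\ge\frac{W-gt-w_i}{w_i}=\frac{\ell t}{w_i}-1.
\]
By independence of the $I_j$,
\[
\lambda\Pr[M<\ell]\le\sum_j\Pr[I_j=1]\Pr[M-I_j<\ell]=\E\big[M\,\one[M\le \ell]\big].
\]
Therefore $(\lambda+1)\Pr[M<\ell]\le\E\big[(M+1)\one[M<\ell]+\ell\,\one[M=\ell]\big]\le \ell$. It follows that $\Pr[M<\ell]\le w_i/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
If $h=0$, Fact~\ref{fact:basic} and Claims~\ref{clm:R}--\ref{clm:theta} give
\[
\Var[\hat W]=\sum_iw_i\E[\max(w_i,T_i)]-\sum_iw_i^2\le\Big(tW-\sum_iw_i^2\Big)-\frac{1}{k-1}\sum_i\theta_iw_i^2,
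\]
and the term in parentheses is $\Vthr(k-1)$.

If $h>0$, consider the method that stores items $1,\ldots,h$ exactly and takes a priority sample of size $k-h$ from the rest. By Fact~\ref{fact:bottomk}, its output is an itemwise estimate of size $k$. By Theorem~\ref{thm:opt} with $\Phi(x)=\sum_ix_i^2$, its total variance is at least that of $\hat w$. The smaller instance, with weights $w_{h+1},\ldots,w_n$ and sample size $k-h\ge2$, has the same $t$, the same $\theta_i$, and the same value of the claimed bound. None of its weights reaches $t$, so the first case applies to it.
\end{proof}

\subsection{The Worst Input}
We use the Schur--Ostrowski criterion \cite[Theorem 3.A.4]{MOA11}. It concerns a symmetric, continuously differentiable function $U$ on $(0,\infty)^n$ such that $\partial_iU(w)\le\partial_jU(w)$ whenever $w_i\ge w_j$. For such a function, $U(w)\le U(w')$ whenever $w$ majorizes $w'$.

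\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Approximating as in the proof of Theorem~\ref{thm:opt}, we may assume that $\phi$ is smooth with bounded derivative. Take $\Phi(x)=\phi(\sum_ix_i)$, and let $\sigma(s)$ be the sum of the entries of $z(s)$. Claim~\ref{clm:gradient} becomes
\[
\partial_iU(w)=\E\big[\phi'(\sigma(T_i))\big].
\]
The function $s\mapsto\phi'(\sigma(s))$ is non-decreasing and does not depend on $i$. Suppose $w_i\ge w_j$. The lists of priorities defining $T_i$ and $T_j$ differ in one entry, which is $w_j/u_j$ in the first and $w_i/u_i$ in the second. Using the same seed for these two entries couples the variables so that $T_i\le T_j$. Thus $\partial_iU\le\partial_jU$, and the criterion proves the first statement.

Every $w$ majorizes $(W/n,\ldots,W/n)$, whose estimated total is $kW/(nB)$. For the last inequality, add $n-k$ further independent exponential variables to $G$ to obtain $G'$. It is standard that $G/G'$ is distributed as $B$ and is independent of $G'$, and that $\E[n/G']=1$. So we may write $\frac{kW}{G}=\frac{kW}{nB}\cdot\frac{n}{G'}$ and apply Jensen's inequality conditionally on $B$.
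\end{proof}

\section{Discussion}
Why should priority sampling be the optimal itemwise method? Imagine raising the threshold gradually from $0$ until only $k$ items survive. An item keeps its weight until the threshold reaches it. From then on it repeatedly bets its whole value for a tiny gain, at fair odds. So priority sampling is the strategy that always gambles with a smallest surviving entry. Claim~\ref{clm:gradient} shows that such bets cost nothing: while $w_i$ is the smallest weight, $T_i>w_i$, and so $U$ is affine in $w_i$. By separate convexity, no other bet can lower the expected value of $U$.

Theorem~\ref{thm:worst} turns error bounds for arbitrary weights into calculations with one beta or gamma variable. Here are three examples.

\begin{corollary}
For all weights and all integers $1\le m\le k$,
\[
\E[\hat W^m]\le\frac{(kW)^m}{k(k-1)\cdots(k-m+1)},\qquad
\E|\hat W-W|\le\frac{2k^ke^{-k}}{k!}\,W\le\sqrt{\frac{2}{\pi k}}\,W.
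\]
If $k\ge2$, then also $\Var[\hat W]\le\left(1-\frac kn\right)\frac{W^2}{k-1}$.
\end{corollary}
\begin{proof}
The first bound follows from $\E[G^{-m}]=(k-m)!/k!$. For the second, note that $k/x$ times the density of $G$ is the density of a sum $G_0$ of $k$ exponential variables. Hence
\[
\E|k/G-1|=2\,\E[(k/G-1)_+]=2\big(\Pr[G_0<k]-\Pr[G<k]\big)=2k^ke^{-k}/k!,
\]
and Stirling's inequality applies. The third follows from $\E[1/B]=\frac nk$ and $\E[1/B^2]=\frac{n(n-1)}{k(k-1)}$.
\end{proof}

These bounds can be adapted to skewed inputs. By Theorem~\ref{thm:opt}, for any $j<k$ we may first set aside the $j$ largest weights, and then apply Theorem~\ref{thm:worst} to the rest with sample size $k-j$.

Theorem~\ref{thm:opt} does not extend to all unbiased methods. VarOpt sampling \cite{CDKLT09} changes several entries at once, and it attains total variance $\Vthr(k)$ with $k$ samples while preserving $W$ exactly. Barnes et al.\ \cite{Barnes24} characterize the optimal methods for permutation-invariant convex divergences in this unrestricted setting. Our theorem is the counterpart of theirs for the itemwise class. The symmetry of $\Phi$ is needed too, since a method designed for one known subset can spend its budget on that subset.

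\appendix
\section{Proof of Fact~\ref{fact:bottomk}}\label{app:bottomk}
The idea is to reveal the ranks from the top down. Ting \cite{Ting17} uses the same order to view thresholds as stopping times.

\begin{proof}
Fix an integer $m\ge1$. Each item $i\in J$ has a \emph{level} $c_i$, initially $\infty$. It is \emph{alive} if $r_i\le c_i$, and its current value is $\one[r_i\le c_i]\cdot w_i/F_i(c_i)$, where $F_i(\infty)=1$. For $c=m,\,m-\frac1m,\,m-\frac2m,\ldots,\frac1m$ in turn, sweep through $J$ in a fixed order, lowering the level of one item at a time to $c$. Stop as soon as only $\ell$ items are alive, or when the last sweep ends. Let $X^m$ be the resulting vector, with the entries outside $J$ unchanged.

Condition on which items were alive after each earlier step. The rank of an item that is still alive is then distributed as $r_i$ given $r_i\le c_i$. When its level is lowered to $c$, it survives with probability $F_i(c)/F_i(c_i)$, and its value is then divided by this probability. So each step changes at most one entry and preserves its conditional mean. By the first two rules, $X^m$ is an itemwise estimate of $w$.

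Almost surely, the ranks are distinct, positive, and finite. Take $m>\tau$ so large that the $\ell^\text{th}$ smallest rank is below $\tau-1/m$, and let $c$ be the largest multiple of $1/m$ below $\tau$. After the sweep to $c+1/m$, at least $\ell+1$ items are alive. The process then stops during the sweep to $c$. At that point the living items are those with $r_i<\tau$, and their levels are within $1/m$ of $\tau$. Since the $F_i$ are continuous, $X^m\to X$ almost surely.

Finally, for $i\in J$, let $\tau_i>0$ be the $\ell^\text{th}$ smallest of the other ranks. Almost surely $X_i=\one[r_i<\tau_i]\cdot w_i/F_i(\tau_i)$, so conditioning on $\tau_i$ gives $\E[X_i]=w_i=\E[X_i^m]$. Non-negative variables that converge almost surely and have the same mean as their limit converge in $L^1$, by Scheff\'e's lemma. The third rule now applies.
\end{proof}

\section{Comparison to Earlier Bounds and a Refinement}\label{app:compare}
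We keep the notation of Theorem~\ref{thm:var}. The following lower bound measures how much room is left in that theorem.

\begin{claim}\label{clm:lower}
Let $X$ be unbiased and of size $k\ge2$, with pairwise uncorrelated entries and finite total variance $V$. Then $V\ge\big(W^2-k\sum_iw_i^2\big)/(k-1)$.
\end{claim}
\begin{proof}
By Cauchy--Schwarz, $(\sum_iX_i)^2\le k\sum_iX_i^2$. Taking expectations gives $W^2+V\le k(V+\sum_iw_i^2)$.
\end{proof}

When $h=0$, this lower bound equals $\Vthr(k-1)-\frac1{k-1}\sum_iw_i^2$. That is the upper bound of Theorem~\ref{thm:var} with every $\theta_i$ replaced by $1$. Only the first $k-1$ of the $\theta_i$ can differ from $1$, so the two bounds are at most $w_1^3/t$ apart. They can be brought much closer when no weight is just below $t$.

\begin{claim}
Let $\rho=w_{h+1}/t<1$. Theorem~\ref{thm:var} remains true if each $\theta_i$ is replaced by
\[
\max\left(\theta_i,\;1-\exp\left(-\frac{(k-1-h)(1-\rho)^2}{2\rho}\right)\right).
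\]
\end{claim}
\begin{proof}
As before, it is enough to treat $h=0$, and to improve Claim~\ref{clm:theta}. If $R_i\le w_i$, then at most $k-1$ priorities exceed $w_1$. The number of priorities above $w_1$ is a sum of independent indicators with mean $\mu=W/w_1=(k-1)/\rho$. By the Chernoff bound, it is at most $\rho\mu$ with probability at most $e^{-(1-\rho)^2\mu/2}$.
\end{proof}

Next we compare with a second bound of Szegedy \cite[Theorem 7]{Szegedy06}, which is reproved in \cite{DFMSZ23}:
\begin{equation}\label{eq:old}
\Var[\hat W]\le\frac{W^2-\sum_iw_i^2}{k-1}-\sum_{i\ge k}w_i^2 .
\end{equation}
Theorem~\ref{thm:var} implies this as well. If $h=0$, the right side of \eqref{eq:old} exceeds our bound by $\sum_{i<k}\big(1-\frac{1-\theta_i}{k-1}\big)w_i^2\ge0$. If $h>0$, then $k\ge3$ and $W\le w_1\sum_i\min(1,w_i/t)=(k-1)w_1$, so $W'=W-w_1$ is at most $(k-2)w_1$. Delete item $1$ and reduce $k$ by one. Our bound does not change, while the right side of \eqref{eq:old} decreases by
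\[
\frac{2(k-2)w_1W'-(W')^2+\sum_{i>1}w_i^2}{(k-1)(k-2)}\ge0 .
\]
Induction on $h$ finishes the comparison.

Finally, \cite[Appendix B]{DFMSZ23} describes Szegedy's theorem as matching threshold sampling up to a factor of $\frac{k}{k-1}$ on every input. This factor should be read as a ratio of sample sizes, as in Theorem~\ref{thm:szegedy}. The inequality $\Var[\hat W]\le\frac{k}{k-1}\Vthr(k)$ is false in general. For $w=(2,1,1)$ and $k=2$, Fact~\ref{fact:basic} gives $\Var[\hat W]=3+2\ln2$, whereas $2\Vthr(2)=4$.

\end{document}
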